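\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Aux}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\As}[1]{$\mathcal{A}.$\ref{#1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\len}{length}

\title{A Short Derivation of Causal Estimates\\ for Monosynapses from Spike Trains}
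\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finely timed spikes in a pair of neurons carry information about a synapse between them, but this information is confounded by shared background activity. Saccomano, McKenzie, Rotstein and Amarasingham formulated a causal model for this problem and gave two theorems about the number of spikes that a synapse causes or suppresses. The first provides an unbiased estimator, and the second an exact confidence interval in the excitatory case. Here each theorem is proved in one paragraph, without auxiliary lemmas. Unbiasedness follows from a single identity, common to excitation and inhibition, in which the synapse cancels from the estimation error. Coverage follows because deleting $\theta$ entries from a sorted list moves each remaining entry by at most $\theta$ places. The same argument gives a confidence set with guaranteed coverage for the inhibitory model.
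\end{abstract}

\section{Introduction}

In some pairs of neurons recorded \textit{in vivo}, a spike in one cell is often followed a few milliseconds later by a spike in the other \cite{csicsvari}. The effect persists when the first cell is stimulated directly, which supports a monosynaptic explanation \cite{english}. To measure it, one must separate it from the coincidences produced by slower, shared fluctuations. Conditional modeling does so by treating background spikes as uniformly placed once their counts in coarse intervals are given \cite{jitter}.

Platkiewicz et al.\ \cite{platkiewicz} used this principle to obtain point and interval estimates in a discrete-time model in which the synapse only adds spikes. Saccomano et al.\ \cite{source} (see also \cite{thesis}) developed a continuous-time causal model for both excitation and inhibition. Their Theorem~1 gives an unbiased estimator of the causal effect. Its proof treats excitation and inhibition separately, in each case solving a chain of conditional expectations for the effect. Their Theorem~2 gives an exact excitatory confidence interval. Its proof expands a distribution function as a sum over subsets, differentiates it, identifies the extreme labelings of the spikes by contradiction (their Lemma~1), derives a family of tests (their Proposition~1), and inverts the tests. We know of no simpler proofs of these theorems in the literature.

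The purpose of this study is to prove both theorems directly from the model. For the first, we rewrite the estimator so that its error involves only background spikes. No cases arise and there is no equation to solve. For the second, the inequality $j\le i_j\le j+\theta$ between positions in a sorted list bounds both tails at once. The subset expansion, the derivative, the optimization over labelings and the intermediate tests are not needed. The proofs also avoid conditioning on the observed target counts, a step of \cite{source} that can fail under the model (Example~\ref{ex:target}).

The model, the estimator and the excitatory interval are those of \cite{source}, and the tools are classical. The effect is an attributable effect in the sense of Rosenbaum \cite{ros01,ros02}, who subtracts it from the observed count to obtain a pivot and considers its least favorable allocation in matched studies; see \cite{chen} for a recent account. The rewritten estimator is an observed total minus a Horvitz--Thompson estimate \cite{ht}, and Hansen and Bowers \cite{hansen} used survey estimates for attributable effects in this way. Saccomano et al.\ themselves note that the monotonicity of Bernoulli sums underlies their Lemma~1. We obtain that monotonicity from the standard coupling by shared uniform variables \cite{lindvall}. No result from these works is assumed in the proofs.

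\section{Preliminary considerations}

Let $\bR$ be a reference spike train and $\bT$ a target train. The potential outcome $\bT^{(\br)}$ is the target train that would occur if the reference train were forced to equal $\br$ while the background stayed the same. A causal effect compares $\bT$ with $\bT^{(\emptyset)}$. Such an effect $\theta$ may vary between realizations. Accordingly, an estimator $\hat\theta$ is unbiased if $\E[\hat\theta-\theta]=0$, and a set $\mathcal C$ has confidence level $1-\alpha$ if $\Prob(\theta\in\mathcal C)\ge1-\alpha$. For constant $\theta$ these are the usual definitions.

Both proofs have the same plan. We first work with a single realization and reduce the claim to a statement about the background train. We then condition, once, on quantities that the synapse cannot change. Appendix~\ref{app:examples} shows why the choice of these quantities matters. Table~\ref{tab:notation} collects the notation.

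\begin{table}[htp]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$\bR,\bT$ & Observed reference and target trains\\
$\bB,\bI$ & Latent background and interaction trains\\
$N_A(\bX)$ & Number of points of $\bX$ in $A$\\
$S$ & Synchrony region of the reference train\\
$\gamma_k$ & The $k$th coarse interval\\
$b_k$ & Number of background spikes in $\gamma_k$\\
$q_k$ & Fraction of $\gamma_k$ covered by $S$\\
$\F$ & Information in $\bR$ and $(b_k)_{k\ge0}$\\
$\theta$ & Causal effect, written $\theta_{syn}$ in \cite{source}\\
\bottomrule
\end{tabular}
\end{table}

\section{Monosynaptic causal inference model}

\subsection{Formulation}

A spike train is a finite subset $\bX$ of $[0,\infty)$, and $N_A(\bX)=|\bX\cap A|$. Fix a lag $\tau$ and timescales $0<\delta<\Delta$. The coarse intervals are $\gamma_k=[k\Delta,(k+1)\Delta)$ for $k\ge0$, and the coarse counts of $\bX$ are $\bG(\bX)=(N_{\gamma_k}(\bX))_{k\ge0}$. A reference spike $r$ has the window $S(r)=[r+\tau-\delta/2,\,r+\tau+\delta/2]$, and $S(\br)=\bigcup_{r\in\br}S(r)$.

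The target train is built from a background train $\bB$, which does not change under interventions on $\bR$, and an interaction train $\bI^{(\br)}$:
\begin{equation}\label{eq:model}
\bT^{(\br)}=
\begin{cases}
\bB\cup\Big(\bI^{(\br)}\setminus\bigcup\{S(r):r\in\br,\ N_{S(r)}(\bB)>0\}\Big)&\text{(excitation)},\\[1ex]
\bB\setminus\bigcup\{S(r):r\in\br,\ N_{S(r)}(\bI^{(\br)})>0\}&\text{(inhibition)}.
\end{cases}
\end{equation}
Write $S=S(\bR)$ and call a spike \emph{synchronous} if it lies in $S$. The effect to be estimated is
\[
\theta=N_S(\bT)-N_S(\bT^{(\emptyset)}).
\]
Finally, put $b_k=N_{\gamma_k}(\bB)$ and $q_k=\len(\gamma_k\cap S)/\Delta$, write $q(x)=q_k$ for $x\in\gamma_k$, and let $\F=\sigma(\bR,\bG(\bB))$.

\subsection{Assumptions}

\begin{assume}\label{as:unif}
\textbf{Conditional uniformity:} Under the conditional law of $\bB$ given $\F$, for any Borel sets $A_k\subseteq\gamma_k$ the counts $N_{A_k}(\bB)$ are independent, with laws $\Bin(b_k,\len(A_k)/\Delta)$.
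\end{assume}

\begin{assume}\label{as:sep}
\textbf{Timescale separation:} $\bI^{(\br)}\subseteq S(\br)$ for every $\br$.
\end{assume}

\begin{assume}\label{as:pos}
\textbf{Positivity:} $q_k<1$ for every $k$.
\end{assume}

\begin{assume}\label{as:cons}
\textbf{Consistency:} $\bI=\bI^{(\bR)}$ and $\bT=\bT^{(\bR)}$.
\end{assume}

We refer to these as \As{as:unif}--\As{as:cons}. We use \As{as:unif} only with $A_k=\gamma_k\cap S$.\footnote{It is enough that the binomial formula hold almost surely for each fixed finite family of sets. It then holds outside a single null set whenever each $A_k$ is the intersection of $\gamma_k$ with a finite union of closed intervals with rational endpoints. Each $\gamma_k\cap S$ is a decreasing limit of such sets, and both counts and lengths converge along the sequence.}

\begin{remark}\label{rem:assume}
These are the assumptions of \cite{source}, with two differences in wording. First, \cite{source} also requires $q_k>0$, which we do not need. Second, its uniformity assumption conditions on $\bG(\bB)$ and on the set $\bJ$ of indices of the target spikes that belong to $\bB$, and leaves the conditioning on $\bR$ implicit. That conditioning is used in its proof of Theorem~1 and is explicit in \cite{platkiewicz}. Without it both theorems are false (Example~\ref{ex:reference}). With $\bR$ given, the assumption of \cite{source} implies \As{as:unif} by averaging over $\bJ$, since the binomial probabilities do not involve $\bJ$.
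\end{remark}

By \As{as:sep}, each line of Eq.~\eqref{eq:model} alters $\bB$ only inside $S(\br)$. In particular $\bT^{(\emptyset)}=\bB$. Hence, by \As{as:cons}, every realization of either model satisfies
\begin{equation}\label{eq:key}
\bT\setminus S=\bB\setminus S,
\qquad
\theta=N_S(\bT)-N_S(\bB)=|\bT|-|\bB|.
\end{equation}

\subsection{Point estimation}

By Eq.~\eqref{eq:key}, estimating $\theta$ amounts to estimating $|\bB|$. The spikes outside $S$ are an observed sample of $\bB$, and in $\gamma_k$ the sampling probability is the known number $1-q_k$.

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:point}
Assume \As{as:unif}--\As{as:cons}. In both the excitatory and the inhibitory model, the estimator
\begin{equation}\label{eq:est}
\hat\theta=\sum_{k\ge0}\frac{N_{\gamma_k\cap S}(\bT)-q_kN_{\gamma_k}(\bT)}{1-q_k}
\end{equation}
is unbiased for $\theta$. Indeed, $\E[\hat\theta-\theta\mid\F]=0$.
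\end{theorem}

\noindent\textbf{Proof Idea:} The estimator is $|\bT|$ minus the Horvitz--Thompson estimate of $|\bB|$ from that sample. The full proof is in Appendix~\ref{app:proofs}.

\begin{remark}
Given $\F$, the error takes finitely many values (see Eq.~\eqref{eq:error}), so the conditional statement needs no moment assumption. The unconditional mean error is therefore zero whenever it exists, as it does if $\E|\bB|<\infty$. If \As{as:pos} fails, the same computation restricted to the intervals with $q_k<1$ gives an unbiased estimate of the effect within those intervals.
\end{remark}

\subsection{Confidence intervals}

In the excitatory model, $N_S(\bT)-\theta$ counts the synchronous background spikes. Its conditional law depends on which of the synchronous target spikes belong to the background, and this is not observed. The interval of \cite{source} allows for the two extreme possibilities.

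\subsubsection{Exact excitatory confidence interval}

For a spike train $\bX$, let $W_{\bX}$ be a sum of independent Bernoulli variables with parameters $q(x)$, $x\in\bX$. These variables live on an auxiliary probability space, with probability $\Aux$, on which the spike trains are held fixed. For $0<\alpha<1$ and a bounded integer-valued variable $W$ on that space, define
\begin{align*}
c^-(W)&=\max\{c\in\mathbb Z:\Aux(W\le c)\le\alpha/2\},\\
c^+(W)&=\min\{c\in\mathbb Z:\Aux(W\ge c)\le\alpha/2\},
\end{align*}
and abbreviate $c^\pm(W_{\bX})$ to $c^\pm(\bX)$. The thresholds depend only on the law of $W$. Increasing $W$ shrinks the events $\{W\le c\}$ and enlarges the events $\{W\ge c\}$, so it cannot decrease either threshold.

Let $n=N_S(\bT)$, and list the synchronous target spikes as $x_1,\dots,x_n$ with $q(x_1)\le\dots\le q(x_n)$. For $0\le h\le n$, put
\[
\bB_h^-=(\bT\setminus S)\cup\{x_1,\dots,x_{n-h}\},
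\qquad
\bB_h^+=(\bT\setminus S)\cup\{x_{h+1},\dots,x_n\}.
\]
These are the trains indexed by $\bJ_h^-$ and $\bJ_h^+$ in \cite{source}, and $c^\pm$ are the thresholds computed there from the Bernoulli-sum formula (its Eqs.~(13)--(16)). The order chosen among ties does not affect the thresholds.

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:ci}
Assume \As{as:unif}, \As{as:sep} and \As{as:cons}. In the excitatory model, the set
\[
\mathcal C=\big\{h\in\{0,\dots,n\}:\ c^-(\bB_h^-)\le n-h\le c^+(\bB_h^+)\big\}
\]
satisfies $\Prob(\theta\in\mathcal C\mid\F)\ge1-\alpha$. In particular, $\Prob(\theta\in\mathcal C)\ge1-\alpha$.
\end{theorem}

\noindent\textbf{Proof Idea:} Term by term, the sorted probabilities of the synchronous spikes of $\bB$ lie between those of $\bB_\theta^-$ and $\bB_\theta^+$. The full proof is in Appendix~\ref{app:proofs}.

\subsubsection{Inhibitory confidence set}

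For inhibition, \cite{source} sketches an approximate bound and makes no claim about its coverage. The proof of Theorem~\ref{thm:ci} applies to the following different construction, which permits any number of suppressed spikes per window. Let $q^-$ and $q^+$ be the least and greatest values of $q_k$ among the intervals $\gamma_k$ that meet $S$ (both $0$ if there are none). For an integer $d\ge0$, let $W_d^\pm$ be $W_{\bT}$ plus an independent $\Bin(d,q^\pm)$ variable.

\begin{coro}\label{cor:inh}
Assume \As{as:unif}, \As{as:sep} and \As{as:cons}. In the inhibitory model, the set
\[
\big\{-d:\ d\ge0,\ c^-(W_d^-)\le n+d\le c^+(W_d^+)\big\}
\]
contains $\theta$ with probability at least $1-\alpha$. Under \As{as:pos} this set is finite.
\end{coro}

\noindent\textbf{Proof:} Appendix~\ref{app:proofs}.

\section{Appendix}

\subsection{Examples concerning the choice of conditioning}\label{app:examples}

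The two examples explain the definition of $\F$. The proofs do not depend on them.

\begin{example}[The reference train must be given]\label{ex:reference}
Take $\Delta=1$, $\tau=0$ and $\delta=\alpha/8$. Let $\bB$ consist of two independent uniform points of $\gamma_0$, let $\bR=\bB$, and let every $\bI^{(\br)}$ be empty. Then $\bT=\bB$ and $\theta=0$. Both $\bG(\bB)$ and $\bJ$ are constant, so $\bB$ is conditionally uniform given these alone. However, both spikes are synchronous, so $n=2$ and $\hat\theta=2$. Moreover, $\Aux(W_{\bT}\ge1)\le2q_0\le4\delta=\alpha/2$. Hence $c^+(\bT)=1<n$, and $\mathcal C$ never contains $\theta$.
\end{example}

\begin{example}[Conditioning on the target counts can destroy uniformity]\label{ex:target}
Take one fixed reference spike whose window lies in $\gamma_0$, so that $q_0=\delta/\Delta\in(0,1)$. Let $\bB$ be one uniform point of $\gamma_0$, and let $\bI^{(\br)}=\{r+\tau:r\in\br\}$ in the excitatory model. Then \As{as:unif}--\As{as:cons} hold. All target spikes have the same value of $q$, so the indexing in \cite{source} may list the background spike first. With that choice $\bJ=\{1\}$ always, and uniformity also holds given $\bJ$.

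By Eq.~\eqref{eq:model}, $|\bT|=1$ exactly when the background spike lies in $S$. On this event, which has probability $q_0$, the identity
\[
\E[N_{\gamma_0\cap S}(\bB)\mid\bG(\bT),\bR]=q_0\,\E[N_{\gamma_0}(\bB)\mid\bG(\bT),\bR]
\]
used to prove Theorem~1 in \cite{source} reads $1=q_0$. The conditional law asserted in Eq.~(13) of \cite{source} fails on the same event. Theorems~\ref{thm:point} and~\ref{thm:ci} still hold in this example, as the proofs below condition on $\bG(\bB)$ instead.
\end{example}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
The $k$th term of Eq.~\eqref{eq:est} equals $N_{\gamma_k}(\bT)-N_{\gamma_k\setminus S}(\bT)/(1-q_k)$. Summing over $k$ and using Eq.~\eqref{eq:key} gives
\begin{equation}\label{eq:error}
\hat\theta-\theta=|\bB|-\sum_{k\ge0}\frac{N_{\gamma_k\setminus S}(\bB)}{1-q_k}.
\end{equation}
By \As{as:unif}, $\E[N_{\gamma_k\setminus S}(\bB)\mid\F]=(1-q_k)b_k$. The right side therefore has conditional mean $|\bB|-\sum_kb_k=0$.
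\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Fix a realization. Since $\bB\subseteq\bT$, Eq.~\eqref{eq:key} shows that $\bB$ is obtained from $\bT$ by deleting $\theta$ of the spikes $x_1,\dots,x_n$. Let $i_1<\dots<i_m$ index those that remain, so that $m=n-\theta=N_S(\bB)$. The number of deletions before position $i_j$ is $i_j-j$. Thus $j\le i_j\le j+\theta$, and for independent uniform variables $\xi_1,\dots,\xi_m$ on $(0,1)$,
\[
\sum_{j=1}^m\ind\{\xi_j\le q(x_j)\}
\ \le\ \sum_{j=1}^m\ind\{\xi_j\le q(x_{i_j})\}
\ \le\ \sum_{j=1}^m\ind\{\xi_j\le q(x_{j+\theta})\}.
\]
Adding one independent copy of $W_{\bT\setminus S}$ to all three sums gives them the laws of $W_{\bB_\theta^-}$, $W_{\bB}$ and $W_{\bB_\theta^+}$. Hence $c^-(\bB_\theta^-)\le c^-(\bB)$ and $c^+(\bB)\le c^+(\bB_\theta^+)$, so $\theta\in\mathcal C$ whenever
\begin{equation}\label{eq:good}
c^-(\bB)<N_S(\bB)<c^+(\bB).
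\end{equation}
Now $W_{\bB}$ is a sum of independent $\Bin(b_k,q_k)$ variables, so its law and the thresholds $c^\pm(\bB)$ are determined by $\F$. By \As{as:unif}, this law is the conditional law of $N_S(\bB)$ given $\F$. By the definition of $c^\pm$, each inequality in Eq.~\eqref{eq:good} therefore fails with conditional probability at most $\alpha/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inh}]
Here $\bB$ consists of $\bT$ and $d=-\theta$ further points $y_1,\dots,y_d$ of $S$, so $N_S(\bB)=n+d$ and $q^-\le q(y_j)\le q^+$. Shared uniform variables, as above, give a coupling with $W_d^-\le W_{\bB}\le W_d^+$. The set thus contains $\theta$ whenever Eq.~\eqref{eq:good} holds. That event has probability at least $1-\alpha$, by the last step of the preceding proof, which uses only \As{as:unif}. Finally, for a fixed realization, the law of large numbers gives $c^+(W_d^+)/d\to q^+$ as $d\to\infty$. Under \As{as:pos} we have $q^+<1$, so only finitely many $d$ satisfy $n+d\le c^+(W_d^+)$.
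\end{proof}

\begin{thebibliography}{99}

\bibitem{csicsvari}
J.~Csicsvari, H.~Hirase, A.~Czurk\'o and G.~Buzs\'aki.
Reliability and state dependence of pyramidal cell--interneuron synapses in the hippocampus: an ensemble approach in the behaving rat.
\textit{Neuron}, 21:179--189, 1998.

\bibitem{english}
D.~F. English, S.~McKenzie, T.~Evans, K.~Kim, E.~Yoon and G.~Buzs\'aki.
Pyramidal cell--interneuron circuit architecture and dynamics in hippocampal networks.
\textit{Neuron}, 96:505--520, 2017.

\bibitem{jitter}
A.~Amarasingham, M.~T. Harrison, N.~G. Hatsopoulos and S.~Geman.
Conditional modeling and the jitter method of spike resampling.
\textit{Journal of Neurophysiology}, 107:517--531, 2012.

\bibitem{platkiewicz}
J.~Platkiewicz, Z.~Saccomano, S.~McKenzie, D.~English and A.~Amarasingham.
Monosynaptic inference via finely-timed spikes.
\textit{Journal of Computational Neuroscience}, 49:131--157, 2021. arXiv:1909.08553.

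\bibitem{source}
Z.~Saccomano, S.~McKenzie, H.~G. Rotstein and A.~Amarasingham.
A causal inference approach of monosynapses from spike trains.
arXiv:2405.02786, 2024.

\bibitem{thesis}
Z.~Saccomano.
Doctoral dissertation, The Graduate Center, City University of New York, 2024.
\url{https://academicworks.cuny.edu/gc_etds/5669}.

\bibitem{ros01}
P.~R. Rosenbaum.
Effects attributable to treatment: inference in experiments and observational studies with a discrete pivot.
\textit{Biometrika}, 88:219--231, 2001.

\bibitem{ros02}
P.~R. Rosenbaum.
Attributing effects to treatment in matched observational studies.
\textit{Journal of the American Statistical Association}, 97:183--192, 2002.

\bibitem{chen}
K.~Chen, T.~Ye and D.~S. Small.
Sensitivity analysis for attributable effects in case$^2$ studies.
arXiv:2405.16046, 2024.

\bibitem{ht}
D.~G. Horvitz and D.~J. Thompson.
A generalization of sampling without replacement from a finite universe.
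\textit{Journal of the American Statistical Association}, 47:663--685, 1952.

\bibitem{hansen}
B.~B. Hansen and J.~Bowers.
Attributing effects to a cluster-randomized get-out-the-vote campaign.
\textit{Journal of the American Statistical Association}, 104:873--885, 2009.

\bibitem{lindvall}
T.~Lindvall.
\textit{Lectures on the Coupling Method}. Wiley, 1992.

\end{thebibliography}

\end{document}
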